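# The slowest Markov chain whose secondary chains are those of independent sampling

Claude

*Autonomous unpublished manuscript*

**Abstract:** Romaniuk (2008) proposed to diagnose MCMC convergence through the secondary chain, which lists the visits of a trajectory to two atoms. We ask what can be certified from the transition matrices of the secondary chains of all pairs of states of a finite chain, without the times of the visits. Suppose that these matrices are those of independent sampling. For every target whose largest probability $p$ is at most $1/200$, we find the exact slowest convergence rate compatible with such data, and all chains that attain it. As $p\to0$, the best guaranteed burn-in for accuracy $\varepsilon$ is $(2/\pi^2+o(1))\,p^{-2}(\ln(1/\varepsilon)+O(1))$, whatever the number of states. For the secondary chains of independence Metropolis–Hastings samplers with bounded weights, the smallest compatible spectral gap is also of order $p^2$ as $p\to0$.

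**Keywords:** convergence diagnosis, MCMC, atom, secondary chain, non-reversible chain, lower bound.

## 1. Introduction

An MCMC algorithm estimates $\mathbb E_{\pi_X}h(X)$ by averaging $h$ along a Markov chain with stationary distribution $\pi_X$ (see, e.g., Robert and Casella, 2004). Its user must choose two numbers. One is the burn-in $n_{\rm stat}$, after which the law of the chain is close to $\pi_X$. The other is the run length $n_{\rm Var}$, which makes the variance of the average small.

Romaniuk (2008) studied the first number through the *secondary chain*, the list of successive visits to two chosen atoms. His rigorous bounds need geometric estimates on the times of the visits. The successive values of his heuristic criterion, formula (57) of that paper, depend only on the order of the visits. One may hope to improve this criterion into a rigorous one, perhaps by using many pairs of atoms. We determine how far such an improvement can go.

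We give the experimenter the target $\pi_X$ on a finite space and the exact transition matrix of the secondary chain of every pair of states. As in Qin and Hobert (2021), the best bound obtainable from given data is the one for the slowest chain compatible with them. We concentrate on the data produced by independent sampling, and call the compatible chains *pseudo-independent*. These are exactly the chains in which every average has the same asymptotic variance as under independent sampling.

Suppose that there are at least three states. Write $p_y=\pi_X(y)$ and $p=\max_y p_y$, and define $t_*>0$ and $\rho_*$ by

$$\sum_{y}\arctan\frac{t_*\,p_y}{p}=\pi ,\qquad \rho_*=(1+t_*^2)^{-1/2}. \tag{1}$$

We obtain three results. Firstly, for every such target we construct pseudo-independent chains with convergence rate $\rho_*$. Secondly, if $p\le 1/200$, every other pseudo-independent chain has a strictly smaller rate, and all of them are within $7\rho_*^n$ of stationarity after $n$ steps. So the secondary chains do certify convergence, but only after order $p^{-2}$ steps, although independent sampling needs one step. Thirdly, the same order governs the secondary chains of independence Metropolis–Hastings samplers with bounded weights.

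Section 2 fixes the notation. Section 3.1 describes pseudo-independent chains, and Section 3.2 constructs the slow ones. Section 3.3 contains the main estimates, and Section 3.4 the main theorem. Two applications follow in Section 4, and Section 5 states what remains open.

Several ingredients are known. Secondary chains encode commute times, whose relation to the fundamental matrix is explained by Doyle and Steiner (2017). They record, crediting Lyons and Peres, that the lazy directed cycle on $N$ states has all commute times equal to $2N$. This chain is our construction for the uniform target. Chatterjee (2023) uses it to show that averages can converge long before the chain mixes, and proves that for lazy chains the loss is at most quadratic, up to a logarithm. The closest upper bound we know comes from Dmitriev and Dynkin (1946): every eigenvalue $\lambda\ne1$ of an $N\times N$ stochastic matrix satisfies $|\arg(1-\lambda)|\le\pi/2-\pi/N$. With Lemma 3 below, this bounds the rate by $\cos(\pi/N)$. That value equals $\rho_*$ for the uniform target and exceeds it for every other one. For fixed $p$ it tends to one as $N$ grows, while $\rho_*$ does not.

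## 2. Basic definitions and theorems

Throughout, $\mathcal X$ has $N\ge3$ states and $P$ is an irreducible transition matrix with stationary distribution $\pi_X$. Every single state is an atom. Let

$$d_x(n)=\sum_{y}|P^n(x,y)-p_y| ,\qquad \zeta_y=\min\{i\ge1:X_i=y\}.$$

The *rate* $\rho(P)$ is the largest modulus of an eigenvalue of $P$ other than $1$.

**Definition 1.** For $y\ne z$, the *secondary chain* of $\{y,z\}$ is the sequence of those $X_i$ which lie in $\{y,z\}$. Its probability of moving from $y$ to $z$ is $\alpha(y,z)=\Pr_y(\zeta_z<\zeta_y)$.

**Definition 2.** The chain $P$ is *pseudo-independent* if $\alpha(y,z)=p_z/(p_y+p_z)$ for all $y\ne z$.

Let $\langle f,h\rangle=\sum_y p_yf(y)h(y)$, and let $H$ be the space of real functions of mean zero. We complexify $H$ when speaking of eigenvalues. Let $Z$ be the inverse of $I-P$ on $H$. The asymptotic variance of the average of $f\in H$ is (see Kemeny and Snell, 1960)

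$$\sigma^2(f)=2\langle f,Zf\rangle-\|f\|^2 . \tag{2}$$

For a state $o$, let $Q$ be the restriction of $P$ to $\mathcal X'=\mathcal X\setminus\{o\}$, and let $G=(I-Q)^{-1}$. Thus $G(y,z)$ is the expected number of visits to $z$, starting from $y$, before $o$ is hit. Together with $\pi_X$, the matrix $G$ determines $P$: it gives $Q$, the row sums give column $o$, and stationarity gives row $o$.

The next lemma is standard (cf. Doyle and Steiner, 2017).

**Lemma 1.** *Let $e_{y,z}=\mathbf 1_y/p_y-\mathbf 1_z/p_z$. For $f\in H$, the function $Zf$ differs by a constant from the function $\varphi$ equal to $Gf$ on $\mathcal X'$ and to $0$ at $o$. For $y,z\in\mathcal X'$,*

$$\langle e_{y,o},Ze_{z,o}\rangle=G(y,z)/p_z . \tag{3}$$

*Two chains with stationary distribution $\pi_X$ have the same secondary chains if and only if they have the same quadratic form $\langle f,Zf\rangle$ on $H$.*

*Proof.* The equation $(I-P)\varphi=f$ holds on $\mathcal X'$. Both sides have mean zero, so it also holds at $o$. This proves the first claim, and $f=e_{z,o}$ gives (3).

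Since $G(y,y)=1/\alpha(y,o)$ and $o$ is arbitrary, $\langle e_{y,z},Ze_{y,z}\rangle=1/(p_y\alpha(y,z))$ for all $y\ne z$. These values determine the quadratic form by polarization, because the $e_{y,o}$ form a basis of $H$ and $e_{y,z}=e_{y,o}-e_{z,o}$. ∎

By (2), knowing all secondary chains is therefore the same as knowing all asymptotic variances.

## 3. Limits of the convergence diagnosis method

### 3.1. Introducing pseudo-independent chains

From now on, $o$ is a state with $p_o=p$. Put

$$b_y=\frac{p_y}{p}\le1,\qquad q_y=\frac{b_y}{1+b_y}\le\frac12 .$$

On $\mathcal X'$ define

$$A=G-I=\sum_{n\ge1}Q^n,\qquad g(y,z)=\frac{A(y,z)}{b_z}\ge 0 .$$

Let $B=\operatorname{diag}(b_y)$, let $J$ be the matrix of ones, and let $T=g-J$, all on $\mathcal X'$.

**Lemma 2.** *The following are equivalent:*

1. *$P$ is pseudo-independent;*
2. *$K=Z-I$ is skew-adjoint on $H$;*
3. *$g(y,z)+g(z,y)=2$ for all $y,z\in\mathcal X'$.*

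*Proof.* Independent sampling has $Z=I$, so Lemma 1 shows that the first two conditions are equivalent. By (3), the matrices with entries $p\langle e_{y,o},Ze_{z,o}\rangle$ and $p\langle e_{y,o},e_{z,o}\rangle$ are $B^{-1}+g$ and $B^{-1}+J$. Hence $K$ is skew-adjoint exactly when $T$ is antisymmetric. ∎

In particular, a pseudo-independent chain has $0\le g\le2$, $|T(y,z)|\le1$ and $g(y,y)=1$.

**Lemma 3.** *Let $P$ be pseudo-independent. Then $P$ is normal on $H$. Each of its nonzero eigenvalues on $H$ has the form $1/(1+it)$, where $t\ne0$ is real and $-i/t$ is an eigenvalue of $K$. For each such $t$,*

$$(1-it)\det(I-itA)\in\mathbb R . \tag{4}$$

*Proof.* The first two claims follow from $P=I-(I+K)^{-1}$.

Consider $\Delta(u)=\det(B^{-1}-itT+uJ)$. It is affine in $u$ because $J$ has rank one. It is real for real $u$ because the matrix is then Hermitian. The operator $I-itK$ is singular, so $\Delta(1)=0$ by the proof of Lemma 2. Hence $\Delta(u)=c(1-u)$ with $c$ real, and

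$$\det(I-itA)=\Delta(-it)\det B=c(1+it)\det B .$$

This gives (4). ∎

### 3.2. Wheel chains

**Definition 3.** Arrange the states on a circle in any order. The *wheel chain* at $y$ stays there with probability $q_y$. Otherwise it scans the circle, beginning at the successor $y^+$ of $y$. It accepts each scanned state $z$ independently with probability $2q_z$, and moves to the first state accepted.

Since $2q_o=1$, no scan passes $o$.

Equation (1) has a unique solution because $N\ge3$. From $b\arctan t\le\arctan(bt)\le bt$ for $0\le b\le1$, and from $\sum_{y\in\mathcal X}b_y=1/p$, we get

$$\arctan t_*\le\pi p\le t_* . \tag{5}$$

**Lemma 4.** *Every wheel chain has stationary distribution $\pi_X$, is pseudo-independent, and has rate $\rho_*$. Moreover, $d_x(n)\ge\rho_*^{\,n+1}$ for all $x$ and $n$.*

*Proof.* The chain is irreducible, since it can move from each $y$ to $y^+$. Order $\mathcal X'$ along the circle, starting at $o^+$.

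Until the chain reaches $o$, each state ahead of it is scanned exactly once. If $z$ is accepted, the chain stays there for $1/(1-q_z)=1+b_z$ steps on average. So a tour from $o$ makes on average $\frac12\cdot2q_z(1+b_z)=b_z$ visits to $z$, and the stationary distribution is $\pi_X$. The same argument gives

$$g(y,y)=1,\qquad g(y,z)=2,\quad g(z,y)=0\quad\text{for }y<z. \tag{6}$$

By Lemma 2 the chain is pseudo-independent. The matrix $A$ is triangular with diagonal $(b_y)$, so (4) becomes

$$\sum_{y\in\mathcal X}\arctan(tb_y)\in\pi\mathbb Z . \tag{7}$$

Hence $\rho(P)\le\rho_*$.

Now let $t=t_*$. By (1) there are numbers $v_y$ of modulus one with $v_{y^+}=v_y(1-itb_y)/(1+itb_y)$ all around the circle. Put $f(y)=v_y(1+it)/(1+itb_y)$. Substitution gives

$$2q_yf(y)+(1-2q_y)v_{y^+}=v_y,\qquad q_yf(y)+(1-q_y)v_{y^+}=\frac{f(y)}{1+it}.$$

Iterating the first identity up to $o$ shows that $v_y$ is the mean of $f$ at the state accepted by a scan begun at $y$. The second identity then says that $Pf=f/(1+it)$. So $\rho(P)=\rho_*$, and $f$ has mean zero. Finally, $1\le|f|\le1/\rho_*$, whence $\rho_*^n\le|P^nf(x)|\le d_x(n)/\rho_*$. ∎

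### 3.3. Probability constraints

In this subsection $P$ is pseudo-independent. A wheel chain cannot leave a state and come back to it without visiting $o$. We show that, when $p$ is small, any such closed path speeds up convergence. To do so we expand the argument of the determinant in (4) over closed paths, as is usual for Markov loop measures (see Le Jan, 2011). Paths of moderate length contribute with a known sign, and the following two lemmas control the others.

For $j\ge3$ let

$$c_j=\operatorname{tr}A^j-\sum_{y\in\mathcal X'}b_y^j=\sum\ \prod_{i=1}^{j}b_{y_i}\,g(y_i,y_{i+1}).$$

The last sum is over the non-constant sequences $y_1,\dots,y_j$ in $\mathcal X'$, with $y_{j+1}=y_1$.

**Lemma 5.** *For $j\ge3$ we have $c_j\le2j(j-2)(2/p)^{j-3}c_3$. If $c_3=0$, then $P$ is a wheel chain.*

*Proof.* Let $\Gamma(x,y,z)=g(x,y)g(y,z)g(z,x)$, except that $\Gamma(x,x,x)=0$. We claim that, if $y_1\ne y_2$,

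$$\prod_{i=1}^jg(y_i,y_{i+1})\le2^{j-2}\sum_{i=2}^{j-1}\Gamma(y_1,y_i,y_{i+1}). \tag{8}$$

Let $l\le j$ be the first index with $y_{l+1}=y_1$. If $l=2$, the product of the first two factors is $\Gamma(y_1,y_2,y_3)$. The other factors are at most $2$, so (8) holds.

If $l\ge3$, put $a_i=g(y_1,y_i)/2\in[0,1]$, so that $1-a_i=g(y_i,y_1)/2$. Toss independent coins numbered $2,\dots,l$, with head probabilities $a_i$. If the first shows heads and the last shows tails, then some head is directly followed by a tail. Thus $a_2(1-a_l)\le\sum_{i=2}^{l-1}a_i(1-a_{i+1})$, that is,

$$g(y_1,y_2)\,g(y_l,y_1)\le\sum_{i=2}^{l-1}g(y_1,y_i)\,g(y_{i+1},y_1).$$

Multiply by the other $j-2$ factors of the product. In the $i$-th term keep $g(y_i,y_{i+1})$ and bound each remaining factor by $2$. Since $y_i\ne y_1$ for $2\le i\le l$, this proves (8).

Every non-constant sequence has a cyclic shift with $y_1\ne y_2$, and there are $j$ shifts. Summing (8) with weights $\prod_i b_{y_i}$, and using $\sum_y b_y\le1/p$, gives the bound on $c_j$.

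If $c_3=0$, the triples $(y,y,z)$ show that $g(y,z)g(z,y)=0$ for $y\ne z$. So the relation $g(y,z)=2$ is a tournament. It has no directed triangle, hence it is a linear order. Thus $g$ has the form (6), and $g$ determines $P$. ∎

For $1\le k\le n$ let

$$\mu(k,n)=\sum_{y\in\mathcal X'}\Pr\nolimits_y(\text{the $k$-th return to $y$ occurs at time $n$, and }n<\zeta_o).$$

Pseudo-independence gives $\Pr_y(\zeta_y<\zeta_o)=q_y$. Therefore

$$\sum_k\mu(k,n)=\operatorname{tr}Q^n,\qquad\sum_n\mu(k,n)=\sum_{y\in\mathcal X'}q_y^k . \tag{9}$$

Applying the expansion $(u/(1-u))^j=\sum_n\binom{n-1}{j-1}u^n$ to $Q$ and to each $q_y$, we obtain

$$c_j=\sum_{k<n}\mu(k,n)\left[\binom{n-1}{j-1}-\binom{k-1}{j-1}\right]. \tag{10}$$

**Lemma 6.** *For $n\ge3$ and for $k\ge2$, respectively,*

$$\sum_{k:\,k<n}\mu(k,n)\le40\,c_3\,(1+p/4)^{3-n},\qquad\sum_{n:\,n>k}\mu(k,n)\le k\,2^{1-k}c_3 .$$

*Proof.* For $n,j\ge3$, the bracket in (10) is at least $\binom{n-2}{j-2}\ge\binom{n-3}{j-3}$. By the binomial theorem and Lemma 5,

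$$\sum_{k<n,\ n\ge3}\mu(k,n)(1+p/4)^{n-3}\le\sum_{j\ge3}(p/4)^{j-3}c_j\le2c_3\sum_{j\ge3}j(j-2)2^{3-j}=40c_3 .$$

This gives the first bound.

By (9), the second sum equals $\sum_y(q_y^k-Q(y,y)^k)$, which is at most $k\sum_yq_y^{k-1}(q_y-Q(y,y))$. Here $q_y^{k-1}\le2^{2-k}b_y$, and

$$q_y-Q(y,y)=\sum_{z\in\mathcal X'\setminus\{y\}}Q(y,z)\Pr\nolimits_z(\zeta_y<\zeta_o)\le\sum_{z\ne y}A(y,z)A(z,y).$$

The triples with exactly two equal entries contribute $3\sum_yb_y\sum_{z\ne y}A(y,z)A(z,y)$ to $c_3$. So the second sum is at most $k\,2^{2-k}c_3/3$. ∎

Both bounds are proportional to $c_3$. This is what makes an exact comparison with the wheel chain possible, however close to it $P$ may be.

**Lemma 7.** *Let $p\le1/200$ and $0<t\le3.15\,p$. Put*

$$s_n=\frac{\operatorname{Im}(1+it)^n}{n},\qquad\Psi(t)=\sum_{n\ge1}s_n\operatorname{tr}Q^n .$$

*Then $\det(I-itA)$ is nonzero and has argument $-\Psi(t)$, and*

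$$0\le\Psi(t)\le\sum_{y\in\mathcal X'}\arctan(tb_y)-\frac{t^5}{130}\,c_3 . \tag{11}$$

*Proof.* Note that $t<1/63$.

*Step 1: the argument.* The row sums of $A$ are at most $2/p$. If $r$ is the Perron root of $Q$, then $r/(1-r)$ is an eigenvalue of $A$, so $r\le(1+p/2)^{-1}$. Also $|1+it|\le1+t^2/2<1+p/2$. Hence the series converges absolutely, and

$$\det(I-itA)=\frac{\det(I-(1+it)Q)}{\det(I-Q)}=\exp\Big(-\sum_{n\ge1}\frac{(1+it)^n-1}{n}\operatorname{tr}Q^n\Big).$$

This proves the first claim, and it also holds with any $u\in[0,t]$ in place of $t$.

The matrix $A$ is similar to $B^{1/2}gB^{1/2}$, whose symmetric part $B^{1/2}JB^{1/2}$ is positive semidefinite. So each eigenvalue $\lambda$ of $A$ has $\operatorname{Re}\lambda\ge0$. As $u$ goes from $0$ to $t$, each factor $1-iu\lambda$ of the determinant starts at $1$, avoids $0$, and stays in the closed lower half-plane. Its continuous argument therefore lies in $[-\pi,0]$. Since $\Psi$ is continuous and $\Psi(0)=0$, we get $\Psi(t)\ge0$.

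*Step 2: an identity.* We have $\sum_ks_kq_y^k=-\arg(1-(1+it)q_y)=\arctan(tb_y)$. Moreover, $s_1=s_2=t$. So (9) gives

$$D:=\sum_{y\in\mathcal X'}\arctan(tb_y)-\Psi(t)=\sum_{k<n,\ n\ge3}\mu(k,n)(s_k-s_n). \tag{12}$$

Call a pair $(k,n)$ in this sum *regular* if $k\le1/t$ and $n\le10/t^2$.

*Step 3: regular pairs.* We show that every regular pair satisfies

$$s_k-s_n\ge t^5n^2/250 . \tag{13}$$

We use the formulas

$$s_m=\int_0^t\operatorname{Re}(1+iu)^{m-1}du,\qquad s_m-s_{m+1}=\int_0^tu\operatorname{Im}(1+iu)^{m-1}du ,$$

and the bound $|s_m|\le e^{mt^2/2}\min(t,1/m)$.

Let $2\le m\le3/t$, $0\le u\le t$ and $\phi=\arctan u$. Then $\phi\le(m-1)\phi\le\pi-\phi$, so $\operatorname{Im}(1+iu)^{m-1}\ge|1+iu|\sin\phi=u$. Hence $s_m-s_{m+1}\ge t^3/3$. For $n\le3/t$ this yields $s_k-s_n\ge t^3/3\ge t^5n^2/27$.

Now let $3/t<n\le10/t^2$. Since $k\le1/t$,

$$s_k\ge\int_0^t\cos(u/t)\,du>0.84\,t .$$

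The function $x\mapsto e^{xt^2/2}/x$ is convex for $x>0$, so

$$s_n\le\max\Big(\frac t3e^{3t/2},\ \frac{e^5t^2}{10}\Big)<0.35\,t .$$

As $t^5n^2/250\le0.4\,t$, inequality (13) holds in this case too.

*Step 4: the other pairs.* Every pair satisfies $|s_k-s_n|+t^5n^2/250\le3te^{nt^2/2}$. Also, $c_3\le\frac12\sum\mu(k,n)n^2$ by (10), with the sum taken over the pairs in (12). Thus (12) and (13) give

$$D\ge\frac{t^5}{125}\,c_3-3t\sum_{\text{not regular}}\mu(k,n)\,e^{nt^2/2}. \tag{14}$$

We have $\ln(1+p/4)-t^2/2\ge0.079\,t-0.008\,t>t/15$. By Lemma 6, the pairs with $n>10/t^2$ contribute to the subtracted term at most

$$3t\cdot41c_3\sum_{n>10/t^2}e^{-nt/15}\le123\,(t+15)\,c_3\,e^{-2/(3t)}\le2000\,c_3\,e^{-2/(3t)} .$$

The remaining pairs have $k>1/t$ and $n\le10/t^2$. We have $\sum_{k\ge m}k2^{1-k}=(m+1)2^{2-m}$ and $\ln2>2/3$. So by Lemma 6 these pairs contribute at most

$$3te^5c_3\sum_{k>1/t}k2^{1-k}\le12e^5(1+t)\,c_3\,2^{-1/t}\le2000\,c_3\,e^{-2/(3t)} .$$

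Finally, $x^5e^{-2x/3}<10^{-9}$ for $x\ge63$. So the subtracted term in (14) is at most $4\cdot10^{-6}t^5c_3$, and $D\ge t^5c_3/130$. ∎

### 3.4. Diagnosis of the initial chain

We first pass from eigenvalues to distances, with a constant that does not depend on the starting point.

**Lemma 8.** *Let $P$ be pseudo-independent. Then $\rho(P)\le(1+p^2)^{-1/2}$. If $\rho(P)\le(1+\tau^2)^{-1/2}$ for some $0<\tau\le1$, then for all $x$ and $n$*

$$d_x(n)\le\max(4,\,2\tau/p)\,(1+\tau^2)^{-n/2}.$$

*Proof.* Let $f\in H$. By Lemma 1, $Kf$ differs by a constant from $\varphi-f$. This function equals $Af$ on $\mathcal X'$, and at $o$ it equals $-f(o)=\sum_{z\in\mathcal X'}b_zf(z)$. Subtracting the value at $o$, we find that $Kf=\psi-\mathbb E_{\pi_X}\psi$, where

$$\psi(o)=0,\qquad\psi(y)=\sum_{z\in\mathcal X'}T(y,z)b_zf(z)\quad\text{for }y\in\mathcal X'.$$

Since $|\psi|\le\|f\|/p$, we have

$$\|Kf\|\le\|f\|/p,\qquad\max_x|Kf(x)|\le2\|f\|/p . \tag{15}$$

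The first inequality and Lemma 3 prove the first claim.

Fix $x$ and $n\ge1+\tau^{-2}$. Let $f$ be the sign of $P^n(x,\cdot)-\pi_X$, minus its mean. Then $d_x(n)=P^nf(x)$ and $\|f\|\le1$. On $H$ we have $P^n=K(I-P)P^{n-1}$. By (15) and normality,

$$d_x(n)\le\frac2p\,\|(I-P)P^{n-1}\|\le\frac2p\,\sup_{t\ge\tau}\ t(1+t^2)^{-n/2}=\frac{2\tau}{p}(1+\tau^2)^{-n/2}.$$

The last equality holds because the function decreases for $t^2\ge1/(n-1)$.

For $n<1+\tau^{-2}$ we have $(1+\tau^2)^n\le4$, and the trivial bound $d_x(n)\le2$ suffices. ∎

Let $n_{\rm stat}(\varepsilon)$ be the least $n$ such that $d_x(n)\le\varepsilon$ for every $x$ and every pseudo-independent chain with target $\pi_X$. This is the smallest burn-in that these secondary chains can certify.

**Theorem 1.** *Let $p\le1/200$. Every pseudo-independent chain satisfies $\rho(P)\le\rho_*$, with equality if and only if it is a wheel chain. It also satisfies $d_x(n)\le7\rho_*^n$ for all $x$ and $n$. For $0<\varepsilon<1$,*

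$$\frac{\ln(1/\varepsilon)}{\ln(1/\rho_*)}-1\ \le\ n_{\rm stat}(\varepsilon)\ \le\ \left\lceil\frac{\ln(7/\varepsilon)}{\ln(1/\rho_*)}\right\rceil , \tag{16}$$

*where $1/\ln(1/\rho_*)=2/(\pi^2p^2)+O(1)$, uniformly over these targets.*

*Proof.* By (5), $\pi p\le t_*\le\tan(\pi p)\le3.15\,p$. This gives the last assertion.

Suppose that $\rho(P)\ge\rho_*$. By Lemma 3 and complex conjugation, $P$ has an eigenvalue $1/(1+it)$ with $0<t\le t_*$. By (4) and Lemma 7, the number $\arctan t+\Psi(t)$ is a positive multiple of $\pi$. Since $b_o=1$, (11) and (1) give

$$\pi\le\arctan t+\Psi(t)\le\sum_{y\in\mathcal X}\arctan(tb_y)-\frac{t^5}{130}c_3\le\pi-\frac{t^5}{130}c_3 .$$

So $c_3=0$, and $P$ is a wheel chain by Lemma 5. With Lemma 4, this proves the first assertion.

Lemma 8 with $\tau=t_*$ gives $d_x(n)\le7\rho_*^n$, hence the upper bound in (16). Lemma 4 gives the lower bound. ∎

For $p>1/200$, the lower bound in (16) still holds, and Lemma 8 gives $d_x(n)\le4(1+p^2)^{-n/2}$.

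A bound of the same order is available for other secondary chains. By Lemma 1, its assumption can be checked from them.

**Lemma 9.** *If $a\|f\|^2\le\sigma^2(f)\le a'\|f\|^2$ for all $f\in H$, where $a>0$, then*

$$\rho(P)^2\le1-\frac{a\,p^2}{(1+a')^2}.$$

*Proof.* Extend a real function $h$ on $\mathcal X'$ to $f\in H$ by the choice of $f(o)$. The Cauchy–Schwarz inequality gives $\|f\|^2\le\|h\|^2/p$. By Lemma 1 and (2),

$$0\le2\langle h,Gh\rangle=2\langle f,Zf\rangle\le(1+a')\|h\|^2/p .$$

The matrix $G$ and its adjoint $G^*$ have nonnegative entries, so $\|G\|\le\|G+G^*\|\le(1+a')/p$. Lemma 1 also gives $\|Z\|\le\|G\|$. Since $PZf=Zf-f$, for every $f\in H$ we have

$$\|Zf\|^2-\|PZf\|^2=\sigma^2(f)\ge a\|f\|^2\ge\frac{ap^2}{(1+a')^2}\|Zf\|^2 .$$

This bounds the norm of $P$ on $H$, and hence $\rho(P)$. ∎

## 4. Examples of application

### 4.1. Independent sampling case

Romaniuk (2008) uses the target $(1,1,2,2,3,3,4,4)/20$. For this target, (1) gives $t_*^2=(35-\sqrt{1129})/3$, so its wheel chains have rate $\rho_*\approx0.826$.

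To apply Theorem 1, divide each of the eight states into 100 equally likely ones. Then $p=0.002$, and (5) gives $50\,660<1/\ln(1/\rho_*)<50\,662$. Table 1 shows the bounds (16). The independent sampler has the same secondary chains and needs a single step.

| Accuracy $\varepsilon$ | Lower bound | Upper bound |
|---|---|---|
| 0.1 | 116,000 | 216,000 |
| 0.02 | 198,000 | 297,000 |
| 0.01 | 233,000 | 332,000 |
| 0.001 | 349,000 | 449,000 |

Table 1. Bounds on $n_{\rm stat}(\varepsilon)$, rounded outwards

### 4.2. Metropolis–Hastings case

The algorithm used in Romaniuk's example is the independence Metropolis–Hastings sampler. Take any target and any positive proposal $\nu$. Number the states so that the weights $w_y=p_y/\nu(y)$ satisfy $w=w_1\ge\dots\ge w_N$. The sampler has $P_0(y,z)=p_z/\max(w_y,w_z)$ for $y\ne z$.

Liu (1996) found its spectrum. For $k<N$, let $h_k\in H$ be nonzero, vanish on $\{1,\dots,k-1\}$, and be constant on $\{k+1,\dots,N\}$. These functions form an orthogonal basis of $H$, and

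$$(I-P_0)h_k=\ell_kh_k,\qquad\ell_k=\sum_z\frac{p_z}{\max(w_z,w_k)}.$$

Here $1/w=\ell_1\le\dots\le\ell_N=1$, so $\rho(P_0)=1-1/w$.

**Theorem 2.** *Every chain $P$ with the same stationary distribution and secondary chains as $P_0$ satisfies $1-\rho(P)^2\ge p^2/(4w^2)$. If $(w-1)t_*<1/2$, some such chain satisfies $1-\rho(P)^2\le4wt_*^2$.*

*Proof.* The first claim is Lemma 9 with $a=1$ and $a'=2w-1$. For the second, we modify a wheel chain.

*Step 1: the operator $Z_0$ of the sampler.* Put

$$\delta_k=\frac1{\ell_k}-1,\qquad\Pi_k=\sum_{j\ge k}p_j,\qquad R_k=\sum_{j\ge k}p_jf(j).$$

The projection of $f\in H$ on $h_k$ has squared norm $p_kf(k)^2+R_{k+1}^2/\Pi_{k+1}-R_k^2/\Pi_k$. Since $R_1=0$ and $\delta_N=0$,

$$\langle f,Z_0f\rangle=\|f\|^2+\sum_{k<N}\delta_kp_kf(k)^2+\sum_{k\ge2}(\delta_{k-1}-\delta_k)\frac{R_k^2}{\Pi_k}.$$

The operator $Z_0$ is self-adjoint. With $u_S=\mathbf 1_S-\pi_X(S)$, it follows that

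$$Z_0f=f+\sum_S\gamma_S\langle u_S,f\rangle u_S,\qquad\gamma_S\ge0 . \tag{17}$$

Here $S$ runs over the single states and the sets $\{k,\dots,N\}$ with $k\ge2$. Any two of these sets are nested or disjoint.

*Step 2: adding one term.* For a chain $P$, let $F(y,z)=p_yP(y,z)$. Call $S$ *simple* if the blocks of $F$ on $S\times S^c$ and $S^c\times S$ both have rank one.

Let $S$ be simple. Let $\xi(y)$ be the sum of $F(y,z)$ over the states $z$ on the side opposite to $y$. Let $\eta(z)$ be the sum of $F(y,z)$ over the states $y$ on the side opposite to $z$. By stationarity, both blocks have the same sum $\Phi$. On them, $F(y,z)=\xi(y)\eta(z)/\Phi$. Let $\chi=\mathbf 1_S-\mathbf 1_{S^c}$, and for $\gamma\ge0$ put

$$F'(y,z)=F(y,z)+\frac{\gamma}{1+\gamma\Phi}\,\chi(y)\xi(y)\,\chi(z)\eta(z).$$

This divides the two blocks by $1+\gamma\Phi$, decreases no other entry, and preserves row and column sums. So $F'$ defines an irreducible chain $P'$ with stationary distribution $\pi_X$.

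Writing $L=I-P$, we have

$$p_y\,Lu_S(y)=\chi(y)\xi(y),\qquad\langle u_S,Lf\rangle=\sum_z\chi(z)\eta(z)f(z),\qquad\langle u_S,Lu_S\rangle=\Phi .$$

Hence

$$(I-P')f=Lf-\frac{\gamma}{1+\gamma\Phi}\langle u_S,Lf\rangle\,Lu_S .$$

Direct multiplication shows that the inverse of this operator on $H$ is $Z'f=Zf+\gamma\langle u_S,f\rangle u_S$.

A simple set $S'$ that is nested with $S$ or disjoint from it remains simple. Indeed, after taking complements we may assume that $S'\subseteq S$. Then $\xi$ restricted to $S'$ is a sum of columns of the block on $S'\times S'^c$. Likewise, $\eta$ restricted to $S'$ is a sum of rows of the block on $S'^c\times S'$. So the added term raises neither rank.

*Step 3: the slow chain.* Start from the wheel chain with the order $1,\dots,N$, whose operator is $Z=I+K$. Every proper arc is simple for it, because the outcome of a scan that has left the arc does not depend on where the scan began. All the sets in (17) are arcs. Applying Step 2 to them in turn gives a chain $P$ with $Z=Z_0+K$. By Lemma 1, it has the secondary chains of $P_0$.

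By Lemmas 3 and 4, $i/t_*$ is an eigenvalue of $K$. By concavity of the arctangent, every positive solution of (7) other than $t_*$ is at least $2t_*$. So the eigenvalues of $K$ different from $i/t_*$ are at distance at least $1/(2t_*)$ from it.

Write $Z_0=\frac{1+w}{2}I+E$, where $\|E\|\le(w-1)/2<1/(4t_*)$. Since $K$ is normal, the spectrum of $K+\theta E$ lies within $\|E\|$ of that of $K$ for all $\theta\in[0,1]$. By continuity, $K+E$ has an eigenvalue within $\|E\|$ of $i/t_*$.

Thus $Z$ has an eigenvalue $\beta$ with $\operatorname{Im}\beta\ge3/(4t_*)$. Also $\operatorname{Re}\beta\le\|Z_0\|=w$. The corresponding eigenvalue of $P$ is $1-1/\beta$, and

$$1-|1-1/\beta|^2=\frac{2\operatorname{Re}\beta-1}{|\beta|^2}\le4wt_*^2 .\qquad ∎$$

By (5), $t_*\sim\pi p$ as $p\to0$. For bounded $w$, both bounds of Theorem 2 are then of order $p^2$, while the sampler itself has spectral gap $1/w$.

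## 5. Concluding remarks

The secondary chains of all pairs of states determine every asymptotic variance, and so they answer the question about $n_{\rm Var}$ asymptotically. They say much less about $n_{\rm stat}$. When they are those of independent sampling and $p\le1/200$, the best rate that they certify is exactly $\rho_*$.

A diagnosis can avoid this limit only by using more information. The rigorous lemmas of Romaniuk (2008) use the times of the visits, so our lower bound does not apply to them. Watching three atoms at a time is another possibility. The entry $G(y,z)$ can be read from the chain of visits to $\{o,y,z\}$, so these chains and $\pi_X$ determine $P$ completely.

We have treated finite spaces and single-state atoms only, and not renewal sets. We have also not proved that $\rho_*$ is the slowest rate for non-uniform targets with $p>1/200$. The restriction comes from Lemma 7, and we do not know whether it is necessary.
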